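# Beyond Any Optimizer: Inverse-Loss Reweighting Is Optimal on Every Domain of a Data Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss reweighting can improve several domains at once without changing the sampled data. We ask whether a better optimizer could produce the same gain, and which weights are best. We answer both questions for Gaussian linear regression on $K$ domains with arbitrary covariances and noise levels. We first determine the learning curve of the best optimizer under a given sequence of weights. We then show that one online rule, which divides each domain's gradient by its batch loss and whitens the sum, is optimal on all domains simultaneously. With $1+\varepsilon$ times as many steps, it comes within a factor $1+\varepsilon$ of every domain loss reached by any optimizer, weight controller or gradient-surgery method. Polylogarithmic batch sizes suffice, and no assumption on the spectra or the dimension is needed. Reordering the data saves at most a logarithmic factor in samples. The wrong weights can cost a power of the budget: in one power-law example, the best optimizer has error **$N^{-1/2}$** under direct mixing, **$N^{-2/3}$** under inverse-square-root weights, and **$N^{-1}$** under inverse-loss weights.

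## 1 Introduction

A multi-domain training recipe fixes a data schedule, a set of loss weights and an optimizer. Li et al. (2026) showed experimentally that the weights matter even when domain exposure is held fixed. Their controller, LARE, weights each domain by the inverse square root of its running loss. It improves knowledge, mathematics and code benchmarks together, and its advantage grows with the token budget.

Their theory leaves the source of this gain open. It treats SGD on two domains with orthogonal supports, where a loss weight is a per-domain learning rate. A preconditioner can reproduce that effect, and their experiments already use preconditioned optimizers. The exponent $1/2$ comes from balancing gradient noise and carries no optimality guarantee.

We study these questions in the same regression model, adding label noise and allowing the domains to overlap in any way. When domains share features, summing their gradients discards information that no later processing can recover. The weights determine how much is lost. To measure it, we show that each step of training is within $O(K\log(\cdot))$ nats of an exactly linear-Gaussian experiment, whatever the dimension.

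Our contributions are as follows.

- **The value of any weighting.** We give matching finite-sample bounds on the error of the best optimizer, for arbitrary weights and non-commuting covariances (Section 2).
- **One rule for all domains.** Inverse-loss reweighting matches every procedure on every domain in a single run. The competitor may be tuned to the instance and may see each domain's gradient separately (Section 3).
- **Schedules and scaling.** An adaptive data schedule improves on this rule by at most a logarithmic factor in data, and this order is tight. Direct mixing and inverse-square-root weights can have worse scaling exponents under every optimizer (Section 4).

## 2 Summing Gradients Discards Information

### 2.1 Domains and Training Procedures

The target is $w\sim\mathcal N(0,I_d)$. Domain $i\in\{1,\dots,K\}$ has inputs $x\sim\mathcal N(0,A_i)$ and labels $y=x^\top w+\sigma_i\xi$, where $\xi\sim\mathcal N(0,1)$. The matrices $A_i\succeq0$ and the levels $\sigma_i>0$ are arbitrary. Write $\|v\|_H^2=v^\top Hv$ and
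$$
L_i(\theta)=\sigma_i^2+\|\theta-w\|_{A_i}^2,\qquad R=\max_i\big(1+\operatorname{tr}A_i/\sigma_i^2\big).
$$
Thus $L_i$ is the population loss, and $R$ is the largest ratio of expected initial loss to irreducible loss.

At each step $t=0,\dots,T-1$, a *procedure* does the following.

1. It chooses a parameter $\theta_t$ and sample counts $b_{i,t}$.
2. For each domain with $b_{i,t}>0$, a fresh batch $(X_{i,t},y_{i,t})$ is drawn. The procedure sees the batch loss $\hat\ell_{i,t}=\|X_{i,t}\theta_t-y_{i,t}\|^2/b_{i,t}$.
3. It chooses weights $\omega_{i,t}\ge0$ and sees $G_t=\sum_i\omega_{i,t}g_{i,t}$, where $g_{i,t}=X_{i,t}^\top(X_{i,t}\theta_t-y_{i,t})$.

It then outputs $\theta_T$. We write $N$ for the total number of samples.

Every choice may be any randomized function of the past and of $(A_i,\sigma_i)_i$. This covers SGD, Adam, Muon, whitening by the population covariances, and weights tuned by an oracle grid. A procedure *with separate gradients* also sees each $g_{i,t}$, which covers gradient surgery. The model excludes optimizers that revisit a batch or use its empirical covariance.

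A run is *$\Lambda$-bounded up to time $t$* if $L_i(\theta_s)\le\Lambda\sigma_i^2$ for all $i$ and all $s<t$. Only $\log\Lambda$ enters our bounds. A claim about $\Lambda$-bounded runs holds with probability $1-\delta$ if the event that the run is bounded and the claim fails has probability at most $\delta$.

### 2.2 Theory: The Best Optimizer for Given Weights

For counts $b$, weights $\omega$ and losses $\ell$, define
$$
C=\sum_i b_i\omega_iA_i,\qquad S=\sum_i b_i\omega_i^2\ell_iA_i,\qquad
\mathcal I(b,\omega,\ell)=CS^{+}C,\qquad \mathcal I^\star(b,\ell)=\sum_i\frac{b_i}{\ell_i}A_i ,
$$
where $S^+$ is the pseudoinverse. Every run determines the matrices
$$
\hat J_0=I,\qquad \hat J_{t+1}=\hat J_t+\mathcal I(b_t,\omega_t,\hat\ell_t). \tag{1}
$$
With separate gradients, $\mathcal I^\star(b_t,\hat\ell_t)$ replaces $\mathcal I$. The *filter* is the optimizer
$$
\theta_0=0,\qquad \theta_{t+1}=\theta_t-\hat J_{t+1}^{-1}C_tS_t^{+}G_t, \tag{2}
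$$
with $S_t$ computed from the batch losses. Let $\operatorname{tr}_k$ denote the sum of all eigenvalues except the $k$ largest.

**Theorem 1 (Error along a run).** *Let $\varepsilon\in(0,\frac12]$, $\delta\in(0,1)$, $\Lambda\ge1$ and $H_0\succeq0$. Suppose every nonzero $b_{i,t}$ lies between $8\varepsilon^{-2}\log(2KT/\delta)$ and $B$. Let $k\ge 24KT\log(B\Lambda)/(\varepsilon\delta)$ be an integer. For any procedure, the following hold with probability at least $1-2\delta$.*

*(a) Every batch loss satisfies $|\hat\ell_{i,t}/L_i(\theta_t)-1|\le\varepsilon$.*

*(b) At every time $t\le T$ up to which the run is $\Lambda$-bounded, and for every $H\in\{H_0,A_1,\dots,A_K\}$,*
$$\|\theta_t-w\|_H^2\ \ge\ (1-\varepsilon)\operatorname{tr}_k(H\hat J_t^{-1}).$$

*(c) If the optimizer is the filter, then for the same $t$ and $H$,*
$$\|\theta_t-w\|_H^2\ \le\ (1+\varepsilon)\operatorname{tr}(H\hat J_t^{-1})+k\,\lambda_{\max}(H\hat J_t^{-1}).$$

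Some trimming is necessary. For $K=1$ and $\sigma_1\to0$, the identity $(\theta_t-w)^\top g_{1,t}=b_{1,t}\hat\ell_{1,t}$ reveals one linear equation in $w$ per step.

Now fix the counts and weights in advance. Define the deterministic curve
$$
J_0=I,\qquad \ell_{i,t}=\sigma_i^2+\operatorname{tr}(A_iJ_t^{-1}),\qquad J_{t+1}=J_t+\mathcal I(b_t,\omega_t,\ell_t). \tag{3}
$$
For a test covariance $H$, let the effective rank $r$ be the smallest of the ratios $\ell_{i,t}/\lambda_{\max}(A_iJ_t^{-1})$ and $\operatorname{tr}(HJ_T^{-1})/\lambda_{\max}(HJ_T^{-1})$. Let $V=1+\sum_t\lambda_{\max}(I-J_{t+1}^{-1}J_t)$, which is at most $1+N/r$.

**Theorem 2 (Learning curve of the best optimizer).** *In the setting of Theorem 1, suppose $\Lambda\ge2R$ and $\zeta:=2V(2\varepsilon+k/r)\le\frac12$. Each of the following holds with probability at least $1-2\delta$.*

- *For any optimizer, a $\Lambda$-bounded run has $\|\theta_T-w\|_H^2\ge(1-\zeta)\operatorname{tr}(HJ_T^{-1})$.*
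- *The filter has $\|\theta_T-w\|_H^2\le(1-\zeta)^{-1}\operatorname{tr}(HJ_T^{-1})$.*

*If $\mathcal I^\star$ replaces $\mathcal I$ in (3), the lower bound holds for adaptive weights and separate gradients, and the upper bound holds for the filter with $\omega_{i,t}=1/\hat\ell_{i,t}$.*

For example, fix $K$ and let $\|A_i\|,\|H\|=O(1/d)$, $N=O(d)$ and $\Lambda=d^{O(1)}$, with $\sigma_i$ and $\operatorname{tr}H$ bounded below. Then $r=\Omega(d)$ and $V=O(1)$. If $T=o(d/\log d)$ and all nonzero counts are $\gg\log d$, the optimal error is $(1+o(1))\operatorname{tr}(HJ_T^{-1})$. The proofs are in Appendices B.1 and B.3.

## 3 ILR: Inverse-Loss Reweighting

### 3.1 From Domain Loss to Information

Theorem 2 reduces the choice of weights to a comparison of matrices.

**Proposition 1 (Inverse-loss weights discard nothing).** *Let all $b_i$ and $\omega_i$ be positive, and put $\kappa=\max_i\omega_i\ell_i/\min_i\omega_i\ell_i$. Then*
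$$
\frac{4\kappa}{(1+\kappa)^2}\,\mathcal I^\star(b,\ell)\ \preceq\ \mathcal I(b,\omega,\ell)\ \preceq\ \mathcal I^\star(b,\ell).
$$
*The constant on the left is sharp. Equality on the right forces $\omega_i\ell_i=\omega_j\ell_j$ whenever the ranges of $A_i$ and $A_j$ share a nonzero vector.*

If the supports are orthogonal, then $\mathcal I=\mathcal I^\star$ for all positive weights. In that case a good optimizer can replace reweighting. Once two domains share a feature, their weights must be inversely proportional to their losses, or information is lost.

### 3.2 The Rule and Its Guarantee

With $\omega_{i,t}=1/\hat\ell_{i,t}$ we have $C_t=S_t$, and the filter becomes
$$
\hat J_{t+1}=\hat J_t+\sum_i\frac{b_{i,t}}{\hat\ell_{i,t}}A_i,\qquad
\theta_{t+1}=\theta_t-\hat J_{t+1}^{-1}\sum_i\frac{g_{i,t}}{\hat\ell_{i,t}}. \tag{4}
$$
We call this rule ILR. It uses the input covariances, the batch losses and one summed gradient per step. It needs neither the noise levels nor a learning-rate schedule.

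Our main result removes the effective-rank condition. Consider a stationary mixture with $b_i$ samples of domain $i$ per step, and put $N=T\sum_ib_i$. Let $\varepsilon,\delta\in(0,1)$, $\Lambda\ge R$ and $\Gamma=K\log(N\Lambda)$. For a large absolute constant $C_0$, assume
$$
\min_ib_i\ \ge\ b_0:=\frac{C_0\Gamma^5}{\varepsilon^3\delta},\qquad T\ \ge\ \frac{C_0\Gamma}{\varepsilon}. \tag{5}
$$

**Theorem 3 (One run matches every procedure on every domain).** *Assume (5). Let $\theta'$ be the output of any $T$-step procedure on this mixture, possibly with separate gradients. Let $\theta$ be the output of ILR after $\lceil(1+\varepsilon)T\rceil$ steps on the same mixture. With probability at least $1-\delta$, if the competing run is $\Lambda$-bounded, then*
$$
L_i(\theta)\le(1+\varepsilon)\,L_i(\theta')\qquad\text{for all } i=1,\dots,K .
$$

The competitor may be designed for one domain and sacrifice all the others, while ILR does not depend on the competitor. So at a fixed mixture, the Pareto frontier of gradient training is a single point up to $\varepsilon$. The losses here include the noise floor. Theorem 2 gives the corresponding statement for excess error and for other test distributions. The proof is in Appendix B.4.

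## 4 Data Schedules and Scaling

### 4.1 Reordering Saves at Most a Logarithm

We now let the competitor choose its data schedule adaptively.

**Theorem 4 (Value of a data schedule).** *Assume (5). Let the competitor take at most $T$ steps and use at most $b_iT$ samples of each domain $i$, with every nonzero count at least $b_0$. Then the conclusion of Theorem 3 holds for ILR run on the stationary mixture for*
$$
\big\lceil(1+\varepsilon)\big(1+\min\{K,\log R\}\big)T\big\rceil\ \text{ steps.}
$$

The order of this factor is tight. For every large $K$, Appendix B.5 gives an instance with $\log R=\Theta(K)$ on which a staged schedule beats the stationary mixture given $K/20$ times as much data.

### 4.2 Reweighting Changes the Scaling Exponent

Consider a noisy domain and a nearly noiseless domain with shared power-law features:
$$
A_1=\operatorname{diag}(j^{-p}),\quad A_2=\operatorname{diag}(j^{-q}),\quad \sigma_1^2=1,\quad \sigma_2^2=N^{-q},\quad d\ge N^2,
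$$
where $1<p\le q<p+1$. Each step uses $N/(2T)$ samples of each domain, with weights $\omega_{i,t}=\hat\ell_{i,t}^{-\gamma}$. Direct mixing is $\gamma=0$, and LARE without smoothing or warmup is $\gamma=\frac12$. Normalizing the weights has no effect, since the optimizer can rescale $G_t$. Define
$$
\nu(\gamma)=\frac1{\min\{p,\ 2q-p-2\gamma(q-1)\}}\quad\text{for }0\le\gamma\le\tfrac12,\qquad \nu(1)=1 .
$$

**Theorem 5 (No optimizer replaces the weights).** *Fix $\gamma\in[0,\frac12]\cup\{1\}$. Consider any optimizer that takes $T\le N^{1/p}/\log^3N$ steps and whose losses stay below a fixed power of $N$. With probability tending to one,*
$$
\|\theta_T-w\|_{A_1}^2\ge cN^{-(p-1)\nu(\gamma)},\qquad \|\theta_T-w\|_{A_2}^2\ge cN^{-(q-1)\nu(\gamma)},
$$
*where $c>0$ depends only on $p$, $q$ and $\gamma$. The filter with $T=\lceil\log N\rceil$ attains both bounds up to a factor $N^{o(1)}$.*

The proof is in Appendix B.6. For $p=2$ and $q=5/2$, the optimal errors are as follows.

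| Weights | Noisy domain | Clean domain |
|---|---|---|
| Direct mixture | $N^{-1/2}$ | $N^{-3/4}$ |
| Inverse square root | $N^{-2/3}$ | $N^{-1}$ |
| Inverse loss | $N^{-1}$ | $N^{-3/2}$ |

**Both domains improve, and the gain grows with the budget.** This is the qualitative pattern reported by Li et al. (2026). Here it persists under the best optimizer.

**The exponent $1/2$ is a threshold.** If $p=q$, it is the smallest $\gamma\ge0$ that attains the optimal rate. If $q>p$, it falls short.

## 5 Conclusion

In multi-domain Gaussian regression, loss weights control how much information survives the summation of gradients. Inverse-loss weights preserve all of it, so one whitened run is optimal on every domain. Other weights can cost a power of the budget, while data order is worth at most a logarithm.

These results assume squared loss, Gaussian inputs and a shared Gaussian target. The upper bounds use the population covariances, and we have not optimized the constants or the powers in (5). We prove nothing for cross-entropy, where curvature also varies with the loss and the best exponent may differ.

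## References

- A. C. Aitken (1935). On least squares and linear combination of observations. *Proc. Royal Soc. Edinburgh*.
- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. arXiv:2002.12903.
- V. P. Godambe (1960). An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*
- R. E. Kalman (1960). A new approach to linear filtering and prediction problems. *J. Basic Eng.*
- A. Kendall, Y. Gal, R. Cipolla (2018). Multi-task learning using uncertainty to weigh losses for scene geometry and semantics. *CVPR*.
- O. Kinouchi, N. Caticha (1992). Optimal generalization in perceptrons. *J. Phys. A*.
- B. Kretzu, K. Ullrich, Y. Efroni (2025). Simple optimizers for convex aligned multi-objective optimization. arXiv:2509.05811.
- B. Laurent, P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
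- J. Li, H. Zhang, J. Xu, T. Cai, J. Zhang (2026). Beyond data schedule: Fast LLM pretraining on data mixtures by loss-reweighting. arXiv:2610.32141.
- A. Manoel, F. Krzakala, E. W. Tramel, L. Zdeborová (2017). Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
- OpenAI (2026). Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression. Preprint.
- M. Opper (1998). A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*.
- M. Salmani, P. Worah, M. Razaviyayn, V. Mirrokni (2025). Sampling and loss weights in multi-domain training. arXiv:2511.06913.
- V. Sharan, A. Sidford, G. Valiant (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
- H. Wen, K. Luo, T. Yan, W. Chen, K. Lyu (2026). Data schedules and learning rate schedules should be designed together. arXiv:2610.29348.
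- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
- L. Zhang, H. Bai, P. Zhao, T. Yang, Z.-H. Zhou (2023). Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267.

## Appendix A. Related Work

**Domain loss weights.** Inverse-variance weighting goes back to Aitken (1935), and the uncertainty weighting of Kendall et al. (2018) leads to inverse-loss weights. The matrix $CS^+C$ is the information of an estimating equation in the sense of Godambe (1960), and (2) is a Kalman (1960) filter. The lower bound in Proposition 1 is Kantorovich's inequality. Salmani et al. (2025) estimate weights during training and match generalized least squares as the sample size grows. What is new here is the comparison with all optimizers, at finite sample size and in any dimension.

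**Limits of first-order methods.** Celentano et al. (2020) determine the optimal error of row-wise Lipschitz first-order methods, for isotropic designs and a fixed number of iterations. For one isotropic domain, recursion (3) is familiar from Bayesian online learning (Kinouchi and Caticha, 1992; Opper, 1998). Manoel et al. (2017) derive its mini-batch form and study optimality among procedures that retain posterior marginals. Sharan et al. (2019) and OpenAI (2026) prove sample lower bounds under memory constraints. These works do not address the information lost when gradients from different domains are summed.

**Mixtures and schedules.** Wu et al. (2026) study scaling laws for regression on data mixtures. Wen et al. (2026) study the joint design of data and learning-rate schedules. Zhang et al. (2023) and Kretzu et al. (2025) give worst-case guarantees for several convex objectives at once. Theorems 3 and 4 compare with the best procedure for the given covariances and noise levels.

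## Appendix B. Theory

We use Lemma 1 of Laurent and Massart (2000). For $\lambda_j\ge0$, independent standard normals $z_j$ and $u>0$, each of the events
$$
\sum_j\lambda_j(z_j^2-1)<-2\|\lambda\|_2\sqrt u,\qquad
\sum_j\lambda_j(z_j^2-1)>2\|\lambda\|_2\sqrt u+2\|\lambda\|_\infty u \tag{6}
$$
has probability at most $e^{-u}$.

The matrix $HJ^{-1}$ has the same eigenvalues as $H^{1/2}J^{-1}H^{1/2}$. Hence its trace, trimmed trace and largest eigenvalue are nonincreasing in $J$ and homogeneous of degree $-1$.

### B.1 Proof of Theorem 1

**A Gaussian surrogate.** Fix a domain, drop its index, and let $b\ge4$. The surrogate first draws $j$ uniformly from $\{0,\dots,\lceil b\log\Lambda\rceil\}$. It then draws
$$
b\hat\ell\sim\sigma^2e^{j/b}\chi^2_b,\qquad g\mid\hat\ell\ \sim\ \mathcal N\big(bA(\theta-w),\ b\hat\ell A\big). \tag{7}
$$
The surrogate's loss does not depend on $w$, and its gradient is a linear-Gaussian measurement of $w$.

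**Lemma 1.** *Fix $\theta$ and $w$ with $L:=L(\theta)\le\Lambda\sigma^2$. The KL divergence from the true law of $(\hat\ell,g)$ to the surrogate law is at most $4\log(b\Lambda)$.*

*Proof.* Write $X=WA^{1/2}$ with $W$ standard Gaussian, and put $a=A^{1/2}(\theta-w)$. The residual $h=X\theta-y=Wa-\sigma\xi$ is $\mathcal N(0,LI_b)$. So $b\hat\ell=\|h\|^2=L\chi$ with $\chi\sim\chi_b^2$.

Some grid value $L'=\sigma^2e^{j/b}$ lies in $[L,e^{1/b}L]$. The density ratio of $L\chi_b^2$ to $L'\chi_b^2$ is at most $(L'/L)^{b/2}\le e^{1/2}$. The divergence for $\hat\ell$ is therefore at most $\frac12+\log(b\log\Lambda+2)$.

Next, $g=\|h\|A^{1/2}Z$ with $Z=W^\top h/\|h\|$. Given $h$, the rows of $W$ are independent with laws $\mathcal N(h_ma/L,\ I-aa^\top/L)$. Hence
$$
Z\mid\hat\ell\ \sim\ \mathcal N\big(\|h\|a/L,\ I-aa^\top/L\big).
$$
The surrogate corresponds to $Z\sim\mathcal N(ba/\|h\|,\ I)$. The two means differ by $a(\chi-b)/\sqrt{L\chi}$. The true covariance has determinant $\sigma^2/L$ and trace at most $d$. Since $\|a\|^2\le L$, the conditional divergence is at most
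$$
\tfrac12\log\Lambda+\frac{(\chi-b)^2}{2\chi}.
$$
Finally, $\mathbb E(\chi-b)^2/\chi=2b/(b-2)\le4$. The total is at most $\frac52+\frac12\log\Lambda+\log(b\Lambda)\le4\log(b\Lambda)$. ∎

**The theorem under the surrogate.** Let $\mathbb Q$ be the joint law of $w$, the procedure's random seed and its observations when all batches come from (7).

Under $\mathbb Q$, the losses carry no information about $w$, and $G_t\sim\mathcal N(C_t(\theta_t-w),S_t)$. The matrices $C_t$ and $S_t$ are known before $G_t$ is drawn, and they have the same range. So given the history before step $t$, we have $w\sim\mathcal N(\mu_t,\hat J_t^{-1})$ for some $\mu_t$. The same holds with separate gradients. For the filter, (2) is the update of the posterior mean, so $\theta_t=\mu_t$.

Condition on the history. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H\hat J_t^{-1}$, padded with zeros, and put $u=\varepsilon k/2$. Then $\|\theta_t-w\|_H^2$ is a sum of squares of independent normals with variances $\lambda_j$. Whatever their means, it stochastically dominates $\sum_j\min(\lambda_j,\lambda_{k+1})z_j^2$.

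The last sum has mean $s=k\lambda_{k+1}+\sum_{j>k}\lambda_j$. By (6), with probability at least $1-e^{-u}$ it is at least
$$
s-2\sqrt{u\lambda_{k+1}s}\ \ge\ (1-\varepsilon)s-\frac{u\lambda_{k+1}}{\varepsilon}\ \ge\ (1-\varepsilon)\sum_{j>k}\lambda_j .
$$
For the filter the means vanish. Then (6) gives, with the same probability, the upper bound $(1+\varepsilon)\sum_j\lambda_j+(2+1/\varepsilon)u\lambda_1$, and $(2+1/\varepsilon)u\le k$.

Let $E$ be the event that an inequality in (b) or (c) fails for some $t\le T$ and some $H$. We have shown that $\mathbb Q(E)\le2(K+1)(T+1)e^{-u}$.

**Transfer to the true run.** Let $\mathbb P$ use true batches until the first step at which some $L_i(\theta_t)>\Lambda\sigma_i^2$, and surrogate batches from that step on. Lemma 1 and the chain rule give
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le D:=4KT\log(B\Lambda).
$$
Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le D+\log2\le2D$. Since $u\ge3D/\delta$ and $\log(2(K+1)(T+1))\le D$, we obtain $\mathbb P(E)\le\delta$.

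The true run can be coupled to agree with this run up to and including the first parameter that violates the loss bound. This proves (b) and (c).

For (a), each ratio $\hat\ell_{i,t}/L_i(\theta_t)$ is conditionally $\chi^2_b/b$. By (6), it leaves $[1-\varepsilon,1+\varepsilon]$ with probability at most $2e^{-b\varepsilon^2/8}$. A union bound costs a further $\delta$. ∎

### B.2 Proof of Proposition 1

Since $C$ and $S$ have the same range, $x^\top\mathcal Ix=\max_v(2v^\top Cx-v^\top Sv)$. This shows that $\mathcal I$ is nonincreasing in each $\ell_i$. It is also homogeneous of degree $-1$ in $\ell$. Completing the square in each domain gives
$$
x^\top(\mathcal I^\star-\mathcal I)x=\min_v\sum_i\frac{b_i}{\ell_i}\,\|x-\omega_i\ell_iv\|_{A_i}^2 . \tag{8}
$$
This proves the upper bound, also when some weights vanish.

For the lower bound, take $v=2x/(\max_i\omega_i\ell_i+\min_i\omega_i\ell_i)$. Then (8) is at most $\big(\frac{\kappa-1}{\kappa+1}\big)^2x^\top\mathcal I^\star x$. Equality holds when $K=2$, $A_1=A_2=I$ and $b_1\omega_1=b_2\omega_2$.

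Finally, let $x\ne0$ lie in the ranges of $A_i$ and $A_j$, and suppose (8) vanishes. The minimizer $v$ then satisfies $\omega_i\ell_i\,x^\top v=\|x\|^2=\omega_j\ell_j\,x^\top v$. ∎

### B.3 Proof of Theorem 2

Put $\eta=2\varepsilon+k/r\le\frac14$, $\Delta_t=J_{t+1}-J_t$ and $v_t=\lambda_{\max}(J_{t+1}^{-1}\Delta_t)$, so that $\Delta_t\preceq v_tJ_{t+1}$. By (8), $v_t\le\sum_ib_{i,t}/r$, which gives $V\le1+N/r$. Let $c_t=\prod_{s<t}(1-2\eta v_s)$. Then $c_t(1-\eta)\ge1-\zeta$. We work on the event of Theorem 1.

**Lower bound.** Suppose $\hat J_t\preceq J_t/c_t$. Since $\operatorname{tr}_k\ge\operatorname{tr}-k\lambda_{\max}$, parts (a) and (b) give $\hat\ell_{i,t}\ge c_t(1-\eta)\ell_{i,t}$. By monotonicity and homogeneity of $\mathcal I$,
$$
\hat J_{t+1}\preceq\frac1{c_t}\Big(J_t+\frac{\Delta_t}{1-\eta}\Big)\preceq\frac{1+2\eta v_t}{c_t}J_{t+1}\preceq\frac{J_{t+1}}{c_{t+1}} .
$$
By induction this holds at time $T$. Part (b) then gives error at least $c_T(1-\eta)\operatorname{tr}(HJ_T^{-1})$.

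**Upper bound.** Suppose $\hat J_t\succeq c_tJ_t$ and the run is bounded up to time $t$. Parts (a) and (c) bound both $L_i(\theta_t)$ and $\hat\ell_{i,t}$ by $\ell_{i,t}/(c_t(1-\eta))\le2R\sigma_i^2$. So the run stays bounded, and
$$
\hat J_{t+1}\succeq c_t\big(J_t+(1-\eta)\Delta_t\big)\succeq c_t(1-\eta v_t)J_{t+1}\succeq c_{t+1}J_{t+1}.
$$
Part (c) at time $T$ gives the claim.

The same argument applies to $\mathcal I^\star$. Every procedure can be simulated with separate gradients, and inverse-loss weights give $\mathcal I=\mathcal I^\star$. ∎

### B.4 Proofs of Theorems 3 and 4

Treat the competitor as having separate gradients, and mark its quantities with primes. Dropping hats on $J$, both runs have
$$
J_t=I+\sum_i\beta_{i,t}A_i,\qquad \beta_{i,t}=\sum_{s<t}b_{i,s}/\hat\ell_{i,s}.
$$
Put $x_{i,t}=1+\beta_{i,t}\|A_i\|$. Since $J_t\succeq I+\beta_{i,t}A_i$,
$$
\rho_{i,t}:=\lambda_{\max}(A_iJ_t^{-1})\le\|A_i\|/x_{i,t}. \tag{9}
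$$

Let $\varepsilon_0=c_0\varepsilon/\Gamma$, where $c_0$ is a small absolute constant chosen before $C_0$. Both runs have at most $5KT$ steps. Apply Theorem 1 to each, with accuracy $\varepsilon_0$, confidence parameter $\delta/4$, batch bound $N$, loss bound $3N\Lambda$, and a common
$$
k=\Theta\big(K\Gamma T/(\varepsilon_0\delta)\big).
$$
For large $C_0$, condition (5) gives the required batch size and also $k\le N$. Both good events hold with probability at least $1-\delta$, and we work on them.

Define the trimmed loss $F_i(J)=\sigma_i^2+\operatorname{tr}_k(A_iJ^{-1})$. It is nonincreasing in $J$, and $F_i(cJ)\le F_i(J)/c$ for $0<c\le1$. The competitor satisfies
$$
L_i(\theta_t')\ge(1-\varepsilon_0)F_i(J'_t),\qquad \hat\ell'_{i,t}\ge(1-\varepsilon_0)^2F_i(J_t'). \tag{10}
$$
ILR satisfies
$$
L_i(\theta_t)\le U_{i,t}:=\sigma_i^2+(1+\varepsilon_0)\operatorname{tr}(A_iJ_t^{-1})+k\rho_{i,t}\le(1+\varepsilon_0)F_i(J_t)+3k\rho_{i,t}. \tag{11}
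$$
The bound $U_{i,t}$ is nonincreasing in $t$, and $U_{i,0}\le(k+2)R\sigma_i^2\le3N\Lambda\sigma_i^2$. So by induction the ILR run is bounded, and (11) holds at all times.

Call a step of ILR *regular* if $k\rho_{i,t}\le\varepsilon_0F_i(J_t)$ for every $i$. The next lemma replaces the effective-rank assumption: whenever a domain's effective rank is small, its accumulated weight grows geometrically.

**Lemma 2.** *At most $\varepsilon T/10$ steps of ILR are irregular.*

*Proof.* Suppose domain $i$ violates regularity at step $t$. Then (11) gives $\hat\ell_{i,t}\le3k\rho_{i,t}/\varepsilon_0$. By (9),
$$
x_{i,t+1}\ge x_{i,t}\big(1+b_0\varepsilon_0/(3k)\big).
$$
All batch losses are at least $\sigma_i^2/2$, so $1\le x_{i,t}\le1+10KN\Lambda$ throughout. Using $1/\log(1+z)\le1+1/z$ and summing over domains, the number of irregular steps is
$$
O\Big(\Gamma+\frac{\Gamma k}{b_0\varepsilon_0}\Big)=O\Big(\Gamma+\frac{\Gamma^5T}{\varepsilon^2\delta b_0}\Big).
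$$
By (5), this is at most $\varepsilon T/10$ for large $C_0$. ∎

At a regular step, $U_{i,t}\le(1+4\varepsilon_0)F_i(J_t)$. Define $\eta\le7\varepsilon_0$ by
$$
1-\eta=\frac{(1-\varepsilon_0)^2}{(1+\varepsilon_0)(1+4\varepsilon_0)}.
$$
If step $t$ is regular and $J_t\succeq cJ'_s$ with $0<c\le1$, then (10) gives
$$
\frac1{\hat\ell_{i,t}}\ge\frac{c(1-\eta)}{\hat\ell'_{i,s}},\qquad U_{i,t}\le\frac{L_i(\theta'_s)}{c(1-\eta)}. \tag{12}
$$
The first inequality applies to the domains present in the competitor's batch.

**Proof of Theorem 3.** Let $\Delta'_s=J'_{s+1}-J'_s$ and $v_s=\lambda_{\max}\big((J'_{s+1})^{-1}\Delta'_s\big)$. By (9),
$$
\sum_sv_s\le\sum_i\sum_s\frac{x'_{i,s+1}-x'_{i,s}}{x'_{i,s+1}}\le\sum_i\log x'_{i,T}\le K\log(1+2N\Lambda)\le2\Gamma .
$$
We claim that after $s$ regular steps, ILR has $J\succeq c_sJ_s'$ with $c_s=\prod_{m<s}(1-\eta v_m)$. Irregular steps only increase $J$. By (12), the next regular step gives
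$$
J\succeq c_s\big(J'_s+(1-\eta)\Delta'_s\big)\succeq c_{s+1}J'_{s+1},
$$
which proves the claim.

By Lemma 2 there are at least $T+1$ regular steps. At the $(T+1)$-st, we have $J\succeq(1-2\eta\Gamma)J_T'$. For small $c_0$, (12) then gives $U_{i,t}\le(1+\varepsilon)L_i(\theta')$. Since $U_{i,t}$ is nonincreasing, this also bounds the final loss of ILR. ∎

**Proof of Theorem 4.** Pad the competitor with empty steps so that it has exactly $T$. It suffices to reach $\beta_{i}\ge\beta'_{i,T}$ for all $i$ within $(1+\varepsilon/2)(1+\min\{K,\log R\})T$ regular steps. Lemma 2 then leaves one more regular step, and (12) with $c=1$ finishes the proof as above.

*The bound $1+K$.* Match the competitor's step $s$ with $\lceil(1-\eta)^{-1}\max_ib'_{i,s}/b_i\rceil$ regular steps. By (12), this preserves the coordinatewise inequality $\beta\ge\beta'$. Since $\sum_s\sum_ib'_{i,s}/b_i\le KT$, the total is at most $T+KT/(1-\eta)$.

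*The bound $1+\log R$.* By (10) and monotonicity,
$$
\beta'_{i,T}\le \frac{b_iT}{(1-\varepsilon_0)^2F_i(J'_T)} .
$$
Suppose ILR has $\beta\ge c\beta'_T$ for some $c\in[0,1]$. Then $J\succeq cJ'_T$, and also $F_i(J)\le R\sigma_i^2\le RF_i(J'_T)$. Hence $F_i(J)\le F_i(J'_T)/\max\{c,1/R\}$.

A regular step therefore raises $c$ by at least $h\max\{c,1/R\}$, where $h=(1-\eta)/T$. Starting from zero, $c$ reaches $1/R$ within $1+1/h$ regular steps. It reaches one within a further $1+(1+1/h)\log R$. By (5), both totals are within the required budget. ∎

### B.5 Tightness of Theorem 4

Let $Q=3^K$. Split the coordinates into blocks of sizes $d_1,\dots,d_K$ with $d_i=3KQ^2d_{i+1}$. Let $A_i$ equal $I/d_i$ on block $i$, equal $QI/d_{i-1}$ on block $i-1$ when $i\ge2$, and vanish elsewhere. Take $\sigma_i=1$ and exposures $n_i=3Qd_i$. Then $R=Q+2$.

Consider curve (3) with $\mathcal I^\star$, and write $J=I+\sum_i\beta_iA_i$. The precision on block $i$ and the loss of domain $i$ are
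$$
z_i=1+\frac{\beta_i+Q\beta_{i+1}}{d_i},\qquad \ell_i=1+\frac1{z_i}+\frac{Q}{z_{i-1}},
$$
with $\beta_{K+1}=0$ and the last term omitted for $i=1$.

**Staged schedule.** Train the domains in order, one step each. By induction, $\ell_i\le3$ at the start of stage $i$, so $z_i\ge Q$ afterwards. All final losses are at most $3$.

**Stationary mixture.** Suppose $sn_i$ samples of each domain have been used, with $s\le K$. Since $\ell_{i+1}\ge1$, we have $Q\beta_{i+1}/d_i\le1$. So $z_i\le y_i:=2+\beta_i/d_i$.

Per unit of $s$, $y_1$ grows at rate at most $3Q$, and $y_i$ grows at rate at most $3y_{i-1}$ for $i\ge2$. Induction on $i$ gives
$$
y_i\le2e^{3s}+Q\,\frac{(3s)^i}{i!}.
$$
For $s=K/20$ and large $K$, this gives $z_{K-1}<Q/3$, and hence $\ell_K>4$.

Now let $d\to\infty$ with $K$ fixed. In the regime described after Theorem 2, these curves are the optimal losses for the two schedules. ∎

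### B.6 Proof of Theorem 5

Apply Theorem 1 with $\varepsilon=\frac12$, $\delta=1/\log N$, $\Lambda=N^{O(1)}$ and $k=O(T\log^2N)$. For large $N$ we have $k\le N^{1/p}$. Write $\nu=\nu(\gamma)\in[1/p,1]$ and $b=N/(2T)$. The matrix $\hat J_t$ is diagonal, and one step increases its $j$-th entry by
$$
\Delta_j=b\,\frac{\big(\hat\ell_1^{-\gamma}j^{-p}+\hat\ell_2^{-\gamma}j^{-q}\big)^2}{\hat\ell_1^{1-2\gamma}j^{-p}+\hat\ell_2^{1-2\gamma}j^{-q}} . \tag{13}
$$

**Lower bound.** Let $n=\lceil MN^\nu\rceil$ for a large constant $M$. Implied constants below do not depend on $M$. We show by induction that $(\hat J_t)_{jj}\le2$ for all $j\ge n$.

Suppose this holds up to time $t$. The coordinates $n\le j\le3n$ and the bound $k\le n$ give
$$
\operatorname{tr}_k(A_1\hat J_t^{-1})\gtrsim n^{1-p},\qquad\operatorname{tr}_k(A_2\hat J_t^{-1})\gtrsim n^{1-q}. \tag{14}
$$
By Theorem 1, $\hat\ell_1\ge\frac12$ and $\hat\ell_2\gtrsim n^{1-q}$. For $\gamma\le\frac12$ and $j\ge n$, dropping the second term in the denominator of (13) gives
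$$
\Delta_j\le2b\big(\hat\ell_1^{-1}j^{-p}+\hat\ell_1^{2\gamma-1}\hat\ell_2^{-2\gamma}j^{p-2q}\big)\lesssim b\big(n^{-p}+n^{2\gamma(q-1)+p-2q}\big)\lesssim bn^{-1/\nu}.
$$
For $\gamma=1$, we have $\Delta_j=b(j^{-p}/\hat\ell_1+j^{-q}/\hat\ell_2)\lesssim b/n$.

In both cases the increments sum to $O(Nn^{-1/\nu})$, which is at most one for large $M$. This closes the induction. The lower bounds follow from (14) at time $T$ and Theorem 1(b).

**Upper bound.** Now $k=N^{o(1)}$ and $b=N^{1-o(1)}$. By Theorem 1(c), the filter's error on domain $i$ is at most $N^{o(1)}\operatorname{tr}(A_i\hat J_t^{-1})$. In particular, the run stays $N^{q+1}$-bounded and both batch losses are at most $N^{o(1)}$.

Say that *level $x$ is reached* if the two traces are at most $N^{-(p-1)x+o(1)}$ and $N^{-(q-1)x+o(1)}$. Level $0$ holds initially, and a level persists once reached. For $m>1$, $s>m-1$ and $n\ge1$,
$$
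\sum_j\frac{j^{-m}}{1+(n/j)^s}=O(n^{1-m}). \tag{15}
$$
Since $q<p+1$, this applies to every $m\in\{p,q\}$ and $s\in\{p,q,2q-p\}$.

Suppose level $x\le1$ is reached. Then $\hat\ell_2\le N^{-(q-1)x+o(1)}$. For $\gamma\le\frac12$, the denominator of (13) is at most $N^{o(1)}j^{-p}$, so
$$
\Delta_j\ge N^{1-o(1)}\big(j^{-p}+N^{2\gamma(q-1)x}j^{-(2q-p)}\big).
$$
By (15), the next step reaches level
$$
\max\Big\{\frac1p,\ \frac{1+2\gamma(q-1)x}{2q-p}\Big\}.
$$
For $\gamma=1$, we have $\Delta_j\ge N^{1+(q-1)x-o(1)}j^{-q}$, so the next level is $(1+(q-1)x)/q$.

Each of these maps is a contraction of $[0,1]$ with fixed point $\nu(\gamma)$. Every level below $\nu(\gamma)$ is therefore reached after a number of steps that does not depend on $N$. Since $T\to\infty$, the upper bounds follow. ∎
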